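# Quantile Regression with a Fixed Gaussian Kernel on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Hu and Yin obtained polynomial learning rates for stochastic gradient descent (SGD) with varying ϵ-insensitive pinball losses by shrinking the variance of a Gaussian kernel. We show that, for uniform inputs on the sphere $S^n$ and bounded outputs, the variance can stay fixed, even if each stepsize and insensitive parameter must be chosen before the current observation is seen. For targets in $H^r$, we construct such a tuning whose clipped last iterate has excess generalization error $O(T^{-r/(2r+n)}+(\log T/T)^{r/(2n+1)})$. Under a local regularity condition on the noise, the same bound holds in $L^2$, where it is minimax optimal for $r>(n+1)/2$. The stepsizes are superpolynomially large, and this is necessary. In contrast, least squares SGD with the same kernel has worst-case error at least $\exp(-C\sqrt{\log T})$, however its stepsizes and regularization parameters are chosen from past data.

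**Keywords** Quantile regression · Gaussian kernels · Insensitive pinball loss · Adaptive stepsizes · Lower bounds

## 1 Introduction

Quantile regression estimates a function $f_{\rho,\tau}$ whose value at $x$ is a $\tau$-quantile of the conditional distribution $\rho(\cdot|x)$, where $0<\tau<1$. The data $z_t=(x_t,y_t)$, $t\le T$, are independent draws from $\rho$. Throughout this paper the input space is the unit sphere $X=S^n\subset\mathbb R^{n+1}$, $n\ge1$, the marginal $\rho_X$ is uniform, and $|y|\le2$. We use the Gaussian kernel

$$K(x,u)=K_x(u)=\exp\{-|x-u|^2/(2\sigma^2)\}$$

with an arbitrary **fixed** $\sigma>0$, and the insensitive pinball loss

$$\phi^\epsilon_\tau(v)=\max\{(1-\tau)(v-\epsilon),\,-\tau(v+\epsilon),\,0\}.$$

**Definition 1** Starting from $f_1=0$, SGD for quantile regression computes

$$f_{t+1}=f_t-\eta_t\big\{(\phi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big\},\tag{1}$$

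and least squares SGD computes

$$f_{t+1}=f_t-\eta_t\big\{(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big\}.\tag{2}$$

A tuning is *predictable* if $\eta_t>0$, $\epsilon_t\ge0$ and $\lambda_t\ge0$ are determined by $T$, by $z_1,\dots,z_{t-1}$ and by an independent random seed.

Algorithm (1) was analysed in [7] under a polynomial decay assumption on the approximation error. For a fixed Gaussian and Sobolev targets, that error decays only logarithmically [14]; see also [3]. Wang, Hu and Yin [17] therefore took $\sigma=T^{-1/(2n+5r)}$. On $n$-dimensional domains they obtained the excess generalization error $O(T^{-r/(2n+5r)})$, and they concluded that selecting the variance is crucial. In their analysis the insensitive parameter serves sparsity and is kept small enough not to affect the rate.

Better rates are known for other algorithms. Batch quantile regression with shrinking Gaussians is nearly minimax optimal under suitable noise conditions [6], and an online method for additive models attains the minimax rate [18]. With a fixed Gaussian, batch least squares with exponentially small regularization attains polynomial and even minimax rates [5, 10]. These last results rely on inverting an extremely ill-conditioned operator. A predictable tuning has no evident way to do so, because it fixes the size of an update without knowing where the update will be centred. We know of no earlier polynomial rate for predictably tuned SGD with a fixed Gaussian and Sobolev targets.

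The purpose of this paper is to show that such a rate is possible for (1) and impossible for (2). The insensitive zone can be used to reject every observation except those near the highest peak of the iterate, which gives the algorithm control over the location of its updates. The least squares iteration lacks this control, and we prove that no choice of stepsizes makes up for it.

## 2 Main Results and Effects of Parameters

Write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$, and $\widehat f$ for $f$ clipped to $[-2,2]$. If $f^{(l)}$ is the spherical harmonic component of $f$ of degree $l$, put $\|f\|_{H^r}^2=\sum_l(1+l)^{2r}\|f^{(l)}\|^2$ and

$$\mathcal W_r=\{f:\|f\|_{H^r}\le1,\ \|f\|_\infty\le1\}.$$

Constants $c,C>0$ may depend on $n,\sigma,\tau,r$ and the stated noise parameters, but not on $T$, which is assumed sufficiently large. We begin with the noise model of [17, Theorem 24.1].

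**Theorem 1** *Let $\tau=\frac12$, $r>(n+1)/2$ and $\zeta>0$. Let $y=f_{\rho,\tau}(x)+\xi$, where $\xi$ is independent of $x$ and has density $\frac{\zeta+1}2|\xi|^\zeta$ on $[-1,1]$. Some predictable tuning of (1) with $\lambda_t=0$ satisfies*

$$\sup_{f_{\rho,\tau}\in\mathcal W_r}\mathbb E\|\widehat f_{T+1}-f_{\rho,\tau}\|\le CT^{-\frac r{2r+n}}.$$

*Every predictable tuning of (2) satisfies*

$$\sup_{f_{\rho,\tau}\in\mathcal W_r}\mathbb E\|\widehat f_{T+1}-f_{\rho,\tau}\|\ge e^{-C\sqrt{\log T}}.$$

**Remark 1** The noise is symmetric, so the two algorithms have the same target. The exponent proved for this noise in [17], on domains and with a shrinking variance, is $r/((2n+5r)(\zeta+2))<1/10$. The exponent above does not depend on $\zeta$ and tends to $1/2$ as $r$ grows.

The general $L^2$ bound uses the following condition.

**Definition 2** Let $\epsilon_*\ge0$ and $\kappa\ge1$, and set

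$$\psi(x,v)=\int(\phi_\tau^{\epsilon_*})'_-(f_{\rho,\tau}(x)+v-y)\,d\rho(y|x).$$

We call $\rho$ *$(\epsilon_*,\kappa)$-regular* if there is $p:X\to[1/\kappa,\kappa]$ such that $|\psi(x,v)-p(x)v|\le\kappa v^2$ for all $x$ and all $|v|\le1$.

**Example 1** Suppose that the conditional densities are uniformly Lipschitz near the quantile and uniformly positive at it. Then $\rho$ is $(0,\kappa)$-regular for some $\kappa$, and $p(x)$ is the density at the quantile.

Let $\mathscr E(f)=\int\phi_\tau^0(f(x)-y)\,d\rho$ and

$$\mathcal R_T=T^{-\frac r{2r+n}}+\Big(\frac{\log T}T\Big)^{\frac r{2n+1}}.$$

**Theorem 2** *For every $r>0$ and $\epsilon_*\ge0$ there is a predictable tuning of (1), with $\lambda_t=0$, such that the following hold whenever $f_{\rho,\tau}\in\mathcal W_r$.*

*(a) If $\epsilon_*=0$, then $\mathbb E[\mathscr E(\widehat f_{T+1})-\mathscr E(f_{\rho,\tau})]\le C\mathcal R_T$, with no further noise condition.*

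*(b) If $\rho$ is $(\epsilon_*,\kappa)$-regular, then $\mathbb E\|\widehat f_{T+1}-f_{\rho,\tau}\|\le C\mathcal R_T$.*

*Its stepsizes satisfy $\sum_t\eta_t\le j^{Cj}$, where $j\asymp\mathcal R_T^{-1/r}$.*

The exponent in (a) exceeds $r/(2n+5r)$ whenever $r>1/5$. The next theorem gives the limits. Its main assertion is (a), while (c) is the classical minimax bound.

**Theorem 3** *Let $r>0$.*

*(a) Let $\xi\in[-1,1]$ be independent of $x$, with mean zero and positive variance. For each large $T$ there is $f^*\in\mathcal W_r$ such that, when $y=f^*(x)+\xi$, every predictable tuning of (2) satisfies*

$$\mathbb E\|\widehat f_{T+1}-f^*\|_{L^1}\ge e^{-C\sqrt{\log T}}.$$

*(b) For each large integer $j$ there is $f^*\in\mathcal W_r$ such that every run of (1) with $\eta_t\lambda_t\le2$ and $\sum_t\eta_t\le j^{3j/4}$ satisfies $\|\widehat f_{T+1}-f^*\|_{L^1}\ge cj^{-r}$.*

*(c) If $\kappa$ is large enough, every estimator has worst-case expected $L^2$ error at least $cT^{-r/(2r+n)}$ over the $(0,\kappa)$-regular distributions with $f_{\rho,\tau}\in\mathcal W_r$.*

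Thus the rate in Theorem 2(b) is optimal over the class in (c) when $r>(n+1)/2$. For every $r$, the logarithm of the total stepsize has the smallest order compatible with the $L^2$ accuracy attained. Theorem 3(a) holds even for tunings that know $f^*$.

**Remark 2** The tuning is an example of what (1) can achieve and is not meant for practical use. It stores a preliminary estimator, assumes exact arithmetic, and uses large, non-monotone insensitive parameters. The proof uses the symmetry of the sphere and does not cover domains with boundary. We do not know whether the exponent $r/(2n+1)$ can be improved for small $r$, or whether polynomial rates are possible with $\epsilon_t\equiv0$.

## 3 Error Analysis and Proofs of Main Results

The tuning has three phases. The first computes a polynomial $g$ close to the target while the iterate stays at zero. The second steers the iterate towards $g$. The third removes the remaining smooth error by ordinary SGD. Any step can be made idle by taking $\eta_t=1$ and $\epsilon_t>\|f_t\|_\infty+2$.

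The second phase imitates the randomized Kaczmarz method [15]. The idea of making SGD emulate another algorithm appears, for neural networks, in [1].

We use standard facts about spherical harmonics [4]. Let $Z_l$ be the reproducing kernel of the harmonics of degree $l$, so that $|Z_l(x,u)|\le Z_l(x,x)=d_l$, their dimension. Let $\Pi_M$ be the polynomials of degree at most $M$ on $X$, and $S_M$ the orthogonal projection onto $\Pi_M$. Then $\dim\Pi_M\asymp M^n$, and $\|q\|_\infty\le(\dim\Pi_M)^{1/2}\|q\|$ on $\Pi_M$.

We have $K=\sum_l\mu_lZ_l$, where $\mu_l$ is a constant multiple of the Bessel value $I_{l+(n-1)/2}(\sigma^{-2})$ [11]. Hence $\mu_l$ is positive and decreasing, and

$$\mu_M=e^{-M\log M+O(M)},\qquad\bar\mu_M:=\sum_{l>M}d_l\mu_l=e^{-M\log M+O(M)}.\tag{3}$$

We write $L_K$ for the integral operator of $K$, $\|\cdot\|_\sigma$ for its RKHS norm, $d(\cdot,\cdot)$ for geodesic distance, and $\nabla,\Delta$ for the spherical gradient and Laplacian.

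In the proof of Theorem 2, set

$$\mathscr D(f)=\int\big[\phi_\tau^{\epsilon_*}(f(x)-y)-\phi_\tau^{\epsilon_*}(f_{\rho,\tau}(x)-y)\big]d\rho .$$

This is nonnegative in both cases of that theorem. Since $\psi(x,\cdot)$ is nondecreasing and bounded by 1, regularity implies, for all real $v$,

$$\int_0^v\psi(x,s)\,ds\asymp\min(v^2,|v|),\qquad|\psi(x,v)-p(x)v|\le C\min(v^2,|v|).\tag{4}$$

### 3.1 Approximation Error

Smooth truncation of the harmonic expansion [4, Sect. 2.6] gives a constant $C_n$ and, for each $j$, a polynomial

$$q^\circ\in\mathcal F_j:=\{q\in\Pi_j:\|q\|_\infty\le C_n\}\quad\text{with}\quad\|q^\circ-f_{\rho,\tau}\|\le Cj^{-r}.$$

**Lemma 1** *Let $1\le j\le T^{1/(2r+n)}$, and let $g$ minimize the empirical $\phi_\tau^{\epsilon_*}$-risk of the first $\lfloor T/3\rfloor$ observations over $\mathcal F_j$. Then $\mathbb E\mathscr D(g)\le Cj^{-r}$. If $\rho$ is regular, then $\mathbb E\|g-f_{\rho,\tau}\|^2\le Cj^{-2r}$.*

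*Proof* Consider the difference between the risks of $q$ and $q^\circ$. Let $W(s)$ be the largest absolute deviation of its empirical value from its mean, over $q\in\mathcal F_j$ with $\|q-q^\circ\|\le s$. Symmetrization and the contraction inequality [9, Theorem 4.12] give, with independent random signs $\varsigma_t$,

$$\mathbb EW(s)^4\le\frac{Cs^4}{T^4}\,\mathbb E\Big\|\sum_{t\le T/3}\varsigma_t\sum_{l\le j}Z_l(x_t,\cdot)\Big\|^4\le Cs^4(j^n/T)^2\le Cs^4j^{-4r}.$$

The first claim follows from $\mathscr D(g)\le\mathscr D(q^\circ)+W(2C_n)$.

Under regularity, (4) gives $\mathscr D(q)\asymp\|q-f_{\rho,\tau}\|^2$ on $\mathcal F_j$. Suppose $\|g-q^\circ\|>s\ge C'j^{-r}$, with $C'$ large. By convexity, the point of the segment $[q^\circ,g]$ at distance $s$ from $q^\circ$ has empirical risk at most that of $q^\circ$. This forces $W(s)\ge cs^2$, an event of probability at most $Cj^{-4r}s^{-4}$. Integrating this tail bound proves the second claim. ∎

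For the lower bounds, let $\varphi$ be the polar angle of the first two coordinates $(x^1,x^2)$. Fix a smooth $\chi\ge0$ that vanishes near 0 and has $\chi(1)=1$. Put

$$f_j^*(x)=cj^{-r}\chi\big((x^1)^2+(x^2)^2\big)\cos(4j\varphi).$$

For small $c$, interpolation between integer orders gives $f_j^*\in\mathcal W_r$. Integration in $\varphi$ shows that $f_j^*\perp\Pi_{4j-1}$.

**Lemma 2** *Let $j$ be large. If $f=\sum_tc_tK_{x_t}$ and $\sum_t|c_t|\le j^{3j/4}\max(1,\|f\|_\infty)$, then $\|\widehat f-f_j^*\|_{L^1}\ge cj^{-r}$.*

*Proof* We may assume that $E=\{|f|\le2\}$ has measure at least $1/2$, since otherwise the error is at least $1/2$. Put $q=S_jf$. By (3),

$$\|f-q\|_\infty\le j^{-j/5}\max(1,\|f\|_\infty).$$

The maximum modulus of a trigonometric polynomial of degree $j$ is at most $(C/a)^{2j}$ times its supremum on any set of length $a$ [12]. Some great circle through a maximum point of $|q|$ meets $E$ in length at least $c$. Hence $\|q\|_\infty\le C^j(2+\|f-q\|_\infty)$. The two inequalities give first $\|f\|_\infty\le C^j$ and then $\|f-q\|_\infty\le e^{-j}$.

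On each circle along which only $\varphi$ varies, $q$ changes sign at most $2j$ times. It therefore keeps its sign on at least $2j$ of the $4j$ periods of $\cos(4j\varphi)$. On half of each such period, $|\widehat q-f_j^*|\ge|f_j^*|$. Thus $\|\widehat f-f_j^*\|_{L^1}\ge\frac14\|f_j^*\|_{L^1}-e^{-j}$. ∎

### 3.2 Insensitive Analysis

Call $F$ a *peak at $v$* if $\|F-K_v\|_{C^2}\le c_0$, where $c_0$ is a small constant. The function $K_v$ is positive and has a unique, nondegenerate maximum. So a peak is bounded below by a positive constant, is strongly concave on a fixed cap about $v$, and has a unique maximizer $z$. Moreover,

$$F(z)-F(u)\asymp d(u,z)^2\ \ (u\in X),\qquad d(u,z)\le C|\nabla F(u)|\ \ (d(u,v)\le c_0).\tag{5}$$

**Lemma 3** *Let $\gamma>0$ be small. Suppose that the current residual satisfies $|f(u)-y-bF(u)|\le\gamma^2/2$ for all possible $(u,y)$, where $|b|\ge1$ and $F$ is a peak, both known. Let $a\neq0$ have sign opposite to $b$. Then there are parameters $(\eta,\epsilon)$ for which a step of (1) with $\lambda=0$ either does nothing or adds $aK_u$ with $d(u,z)\le C\gamma$. The second outcome has probability at least $c\gamma^n$.*

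*Proof* Take $\epsilon=|b|(F(z)-\gamma^2)$. An update at $u$ requires $F(z)-F(u)\le3\gamma^2/2$, and is certain if $F(z)-F(u)<\gamma^2/2$. Now apply (5). The residual has the sign of $b$, so take $\eta=|a|/(1-\tau)$ if $b>0$ and $\eta=|a|/\tau$ if $b<0$. ∎

To *place* the coefficient $a$ means to repeat this step until an update occurs.

### 3.3 One Round of Iteration

Fix $M\ge1$, and let $N=\dim\Pi_M$. For a large constant $\Lambda$, put

$$\beta_l=\mu_l+\Lambda^{-40}\big(\sqrt{\mu_l}+1/N\big),\qquad B=\sum_{l\le M}\beta_lZ_l,\qquad\|\nu\|_B^2=\iint B\,d\nu\,d\nu .$$

For large $\Lambda$ we have $B(x,x)\le2$, and hence $\beta_l\le2$. Also

$$\|\nu\|_B^2\le\iint K\,d\nu\,d\nu+C\Lambda^{-40}\|\nu\|_{TV}^2,\qquad\|\delta_x-\delta_u\|_B\le2M\,d(x,u).\tag{6}$$

The second bound follows from Bernstein's inequality on a great circle.

With a state $P\in\Pi_M$ we associate

$$e=L_KP,\qquad G=\sum_l\beta_lP^{(l)},\qquad V=\langle G,P\rangle.$$

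These satisfy

$$\Lambda^{-40}V/N\le\|G\|^2\le2V,\qquad\|P\|\le\Lambda^{40}N\|G\|.\tag{7}$$

When $\int K_x\,d\nu(x)$ is added to the iterate, we add $\sum_{l\le M}\int Z_l(x,\cdot)\,d\nu(x)$ to $P$. The potential $V$ then changes by

$$2\int G\,d\nu+\|\nu\|_B^2.\tag{8}$$

To decrease $V$, we create a peak at a random point and then remove it, leaving a useful coefficient behind. The removal misses the original centre slightly and leaves a dipole. The key fact is that this dipole costs almost nothing on average.

**Lemma 4** *Let $\Lambda$ be a sufficiently large constant, independent of $M$. Suppose that the iterate is $\tilde g+L_KP$, where $P\in\Pi_M$ is known, $\|\tilde g\|_\infty\le C_n+2$ and*

$$\|G\|\ge2(C_n+4)\Lambda^{22}M^2.\tag{9}$$

*There is a predictably tuned round, with $\lambda_t=0$ and four nonzero updates, after which*

$$\mathbb EV_{\rm new}\le V-\|G\|^2/16.$$

*Each of its steps produces an update with conditional probability at least $c(\Lambda^{11}M)^{-n}$. Its stepsizes are at most $C(\Lambda^{10}+\sqrt N)\|G\|$.*

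*Proof* Constants in this proof do not depend on $\Lambda$ or $M$. Dividing $f,y,\eta,\epsilon$ by $\|G\|$, we may assume $\|G\|=1$. Put $\gamma=\Lambda^{-11}/M$. By (9), the residual differs from $e$ by at most $\gamma^2/2\le\Lambda^{-22}$. Since

$$\mu_l/\beta_l\le\min(1,\Lambda^{40}\sqrt{\mu_l})\le\Lambda^{1/2}\mu_l^{1/160},$$

we have

$$\|e\|_{C^2}\le C\sum_l(1+l)^{2+n/2}\mu_l/\beta_l\le C\Lambda^{1/2}\le\Lambda/2.$$

*Step 1: the four updates.*

(i) Take $\epsilon=0$ and $\eta=\Lambda^{-2}U$, where $U$ is an independent variable with density $6u(1-u)$ on $[0,1]$. This adds $aK_{x_0}$. Conditionally on the observation $(x_0,y_0)$, the distribution function $H$ of $a$ has a derivative that is bounded by $C\Lambda^2$ and is $C\Lambda^4$-Lipschitz on $\mathbb R$. Write $e_a=e+aK_{x_0}$, so that $\|e_a\|_{C^2}\le\Lambda$.

(ii) Take $\epsilon=0$ and $\eta=\Lambda^{10}$. This adds $bK_x$, where $x$ is uniform. Here $b=b_+:=\tau\Lambda^{10}$ if the residual is nonpositive, and $b=b_-:=-(1-\tau)\Lambda^{10}$ otherwise. The function $F=K_x+e_a/b$ is a peak, and its maximizer $z$ satisfies $d(x,z)\le C\Lambda^{-9}$. Set

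$$k=-G(z)/8,\qquad b'=b+|k|\operatorname{sign}b.$$

(iii) By Lemma 3, place the coefficient $-(b+b')$ at a point $w_1$ with $d(w_1,z)\le C\gamma$. The residual is now within $\gamma^2/2$ of $-b'F_1$, where

$$F_1=K_{w_1}+\big[b(K_{w_1}-K_x)-e_a\big]/b'.$$

This is a peak at $w_1$. Since $\nabla F(z)=0$, we have $|\nabla F_1(z)|\le2|\nabla K_{w_1}(z)|\le C\gamma$. By (5), the maximizer of $F_1$ is within $C\gamma$ of $z$.

(iv) Place the coefficient $b'+k$, which has the sign of $b'$, at a point $w_2$ with $d(w_2,z)\le C\gamma$.

The round adds the measure $\nu=\nu_1+k\delta_z+\nu_2$, where

$$\nu_1=b(\delta_x-\delta_z),\qquad\nu_2=a\delta_{x_0}-(b+b')(\delta_{w_1}-\delta_z)+(b'+k)(\delta_{w_2}-\delta_z).$$

The claims about stepsizes and update probabilities follow from Lemma 3 and $\|G\|_\infty\le\sqrt N$.

*Step 2: the mean of $\nu_1$.* Condition on $(x_0,y_0)$. The map

$$x\mapsto\sigma^2\nabla K_x(z)=K(x,z)\big(x-(x\cdot z)z\big)$$

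has identity differential at $x=z$. Let $\Psi(z,v)=z+v+O(|v|^2)$ be its smooth local inverse. For $b=b_\pm$, the equation $\nabla F(z)=0$ reads

$$x=X_\pm(z):=\Psi\big(z,-\sigma^2\nabla e_a(z)/b_\pm\big).\tag{10}$$

The maps $X_\pm$ are $O(\Lambda^{-9})$-close to the identity in $C^1$, so they are diffeomorphisms of the sphere. Their Jacobians are $J_\pm=1-\sigma^2\Delta e_a/b_\pm+O(\Lambda^{-18})$. In particular,

$$b_\pm J_\pm=b_\pm-\sigma^2\Delta e+O(\Lambda^{-2}).\tag{11}$$

Let $q_a(u)$ be the probability that $b=b_+$, given $a$ and $x=u$. It equals 1 if $e_a(u)<-\Lambda^{-22}$, and 0 if $e_a(u)>\Lambda^{-22}$. Fix a point $z$, and put

$$K_0=K(x_0,z)\ge c,\qquad a_0=-e(z)/K_0,\qquad D=\sigma^2|\nabla e_{a_0}(z)|^2/K_0=O(\Lambda^2).$$

We have $|\nabla e_a(z)|^2=|\nabla e_{a_0}(z)|^2+O(\Lambda|a-a_0|)$. Taylor's formula therefore gives

$$\begin{aligned}e_a(X_\pm(z))&=K_0(a-a_0)-\sigma^2|\nabla e_a(z)|^2/b_\pm+O(\Lambda^{-17})\\&=K_0(a-a_0-D/b_\pm)\big(1+O(\Lambda^{-9})\big)+O(\Lambda^{-17}).\end{aligned}$$

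So $q_a(X_\pm(z))$ is the indicator of $a<a_0+D/b_\pm$, except for $a$ in an interval of length $O(\Lambda^{-17})$. Averaging over $a$, we get

$$\begin{aligned}\pi_0&:=\mathbb E_aq_a(z)=H(a_0)+O(\Lambda^{-12}),\\\pi_\pm&:=\mathbb E_aq_a(X_\pm(z))=H(a_0)+H'(a_0)D/b_\pm+O(\Lambda^{-12}).\end{aligned}\tag{12}$$

By change of variables, the random maximizer has density

$$\mathbb E_a\big[q_a(X_+)J_++(1-q_a(X_-))J_-\big]=1+O(\Lambda^{-6}).\tag{13}$$

In the same way, using (11), the signed measure $\mathbb E\nu_1$ has density

$$b_+(\pi_0-\pi_+)-b_-(\pi_0-\pi_-)+(1+\pi_+-\pi_-)\sigma^2\Delta e+O(\Lambda^{-2}).$$

By (12), the terms $H'(a_0)D$ cancel, and this density is $\sigma^2\Delta e+O(\Lambda^{-2})$. These bounds are uniform in $(x_0,y_0)$, so we may remove the conditioning. Since $\beta_l\ge\mu_l$, we have $\langle G,\Delta e\rangle\le\langle e,\Delta e\rangle=-\|\nabla e\|^2$. Hence

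$$\mathbb E\int G\,d\nu_1\le-\sigma^2\|\nabla e\|^2+O(\Lambda^{-2}).\tag{14}$$

On the other hand, $2-2K(x,z)\le|x-z|^2/\sigma^2$. Together with (6), (10) and (13), this gives

$$\mathbb E\|\nu_1\|_B^2\le\sigma^2\|\nabla e\|^2+O(\Lambda^{-1}).\tag{15}$$

*Step 3: the term $\nu_2$.* Let $\omega(z)=\sup_{d(u,z)\le C\gamma}|G(u)-G(z)|$. Each coordinate rotation generator has norm at most $M$ on $(\Pi_M,\|\cdot\|)$. Any $u$ in this supremum is obtained from $z$ by exponentiating a combination of these generators with coefficients at most $C\gamma$. Expand the exponential and bound each word in the generators separately. This yields

$$\|\omega\|\le e^{CM\gamma}-1=O(\Lambda^{-11}).$$

The coefficients at $w_1,w_2$ are $O(\Lambda^{10}+|G(z)|)$, $|a|\le\Lambda^{-2}$, and $x_0$ is uniform. By (6), (13) and the Cauchy–Schwarz inequality,

$$\mathbb E\Big|\int G\,d\nu_2\Big|+\mathbb E\|\nu_2\|_B^2=O(\Lambda^{-1}).$$

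*Step 4: conclusion.* Insert $\|\nu\|_B^2\le2\|\nu_1\|_B^2+8k^2+4\|\nu_2\|_B^2$ into (8). The gradient terms in (14) and (15) cancel. The expected change of $V$ is therefore at most

$$\mathbb E[2kG(z)+8k^2]+O(\Lambda^{-1})=-\tfrac18\mathbb EG(z)^2+O(\Lambda^{-1}).$$

By (13), this is at most $-1/16$ for large $\Lambda$. ∎

From now on $\Lambda$ is fixed.

**Lemma 5** *Let $M$ be large. Suppose that the iterate is $g+L_KP_0$, where $P_0$ is known, $\|g\|_\infty\le C_n+1$ and $\|P_0\|\le M^{M/4}$. There is a predictable tuning of $CM^{2n+1}\log M$ steps, with $\lambda_t=0$ and $\eta_t\le M^M$, which with probability at least $1-M^{-M/4}$ produces an iterate*

$$g+g_1+L_KP,\qquad\|g_1\|_\infty\le M^{-M/4},\qquad\|P\|\le CM^{n+2},$$

*with $P$ known.*

*Proof* Start from the state $S_MP_0$ and repeat the round of Lemma 4. Stop successfully when (9) fails. Otherwise stop when $V>M^M$, or after $R=\lceil C'NM\log M\rceil$ rounds, with $C'$ large.

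By (7), every coefficient used is at most $C\sqrt NM^{M/2}$. The components of degree above $M$ that the state omits form a function $g_1$, and (3) gives

$$\|g_1\|_\infty\le\bar\mu_M\big(M^{M/4}+CR\sqrt NM^{M/2}\big)\le M^{-M/4}.$$

So Lemma 4 applies in every round, with $\tilde g=g+g_1$. By (7), it yields $\mathbb EV_{\rm new}\le(1-c/N)V$.

Initially $V\le2M^{M/2}$. The maximal inequality for nonnegative supermartingales bounds the probability of exceeding $M^M$ by $2M^{-M/2}$. While (9) holds we have $V\ge1$. Hence the probability of exhausting the $R$ rounds is at most $2M^{M/2}(1-c/N)^R\le M^{-M/2}$.

At most $4R$ updates are needed, and each step produces one with conditional probability at least $cM^{-n}$. By Chernoff's bound, $CRM^n$ steps suffice except with probability $e^{-R}$. We cut the procedure off at that time, and idle if it stops earlier. On success, (7) and the failure of (9) give the bound on $\|P\|$. ∎

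### 3.4 Sample Error Estimate

The last phase uses $\epsilon_t=\epsilon_*$ and $\lambda_t=0$. Put $\ell=\lceil2\log_2T\rceil$ and $m=\lfloor T/(3\ell+3)\rfloor$. For $i=0,\dots,\ell$, stage $i$ consists of $m$ steps of size $2^{-i}m^{-1/2}$. We combine the comparison between stages from [8] with a linearization in the spirit of [2].

**Lemma 6** *Suppose that this phase starts from $\tilde g+L_KP$, with $\|P\|\le C(\log T)^{n+2}$. In both cases of Theorem 2, its output $f$ satisfies*

$$\mathbb E\mathscr D(f)\le\mathscr D(\tilde g)+(\log T)^CT^{-1/2}.$$

*If $\rho$ is regular, then also*

$$\mathbb E\|f-f_{\rho,\tau}\|\le C\|\tilde g-f_{\rho,\tau}\|+(\log T)^C\big(\|\tilde g-f_{\rho,\tau}\|^2+T^{-1/2}\big).$$

*Proof* Let $h$ be a function in the RKHS that is known at time $s$. Expanding $\|f_{t+1}-h\|_\sigma^2$ and using convexity gives

$$\sum_{t=s}^u\eta_t\,\mathbb E[\mathscr D(f_t)-\mathscr D(h)]\le\tfrac12\mathbb E\|f_s-h\|_\sigma^2+\tfrac12\sum_{t=s}^u\eta_t^2.\tag{16}$$

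Let $Y_i$ be the average of $\mathbb E\mathscr D(f_t)$ over stage $i$. Taking $h=\tilde g$ and using $\|L_KP\|_\sigma\le\|P\|$, we get $Y_0\le\mathscr D(\tilde g)+(\|P\|^2+1)/(2\sqrt m)$.

Next, let $s$ minimize $\mathbb E\mathscr D(f_s)$ within stage $i$. Apply (16) with $h=f_s$, up to the end of stage $i+1$. The terms from stage $i$ are nonnegative, so $Y_{i+1}\le Y_i+2^{1-i}m^{-1/2}$. Therefore

$$\max_iY_i\le\mathscr D(\tilde g)+(\log T)^CT^{-1/2}.\tag{17}$$

The last stage moves the iterate by at most $1/T$ in the uniform norm. This proves the first claim.

Now assume regularity. Put $h_t=f_t-f_{\rho,\tau}$ and $Ah=L_K(ph)$. The operator $A$ is self-adjoint and positive on $L^2(p\,d\rho_X)$, with norm at most $\kappa$. The norm $\|\cdot\|_p$ of this space is equivalent to $\|\cdot\|$. We have

$$h_{t+1}=(I-\eta_tA)h_t-\eta_tL_Kv_t+\eta_t\xi_t,$$

where $v_t(x)=\psi(x,h_t(x))-p(x)h_t(x)$ and $-\xi_t$ is the centred stochastic gradient. By (4), $\|v_t\|_{L^1}\le C\mathscr D(f_t)$.

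Let $U_t=\prod_{s>t}(I-\eta_sA)$ and $\Gamma_t=1+\sum_{s>t}\eta_s$, with $s$ running over the rest of the phase. Let $(a_i,u_i)$ be an orthonormal eigensystem of $A$. Mercer's expansion and (3) give

$$\begin{aligned}\Gamma_t^2\|U_tK_x\|_p^2&\le C\sum_i(\Gamma_ta_i)^2e^{-2\Gamma_ta_i}u_i(x)^2\le C\sum_i\frac{\Gamma_ta_i}{1+\Gamma_ta_i}u_i(x)^2\\&=C\sup\big\{h(x)^2:\|h\|_p^2+\|h\|_\sigma^2/\Gamma_t\le1\big\}\\&\le C\sum_ld_l\min(1,\Gamma_t\mu_l)\le C(\log T)^n.\end{aligned}$$

In the last line we replaced $\|\cdot\|_p$ by $\|\cdot\|$. The schedule satisfies $m\eta_t\le2\Gamma_t$, so

$$\eta_t\|U_tK_x\|\le C(\log T)^{n/2}/m\qquad\text{for all }t,x.$$

Unroll the recursion for $h_t$. The terms $v_t$ contribute at most $C(\log T)^{n/2}\sum_iY_i$ in expected norm. The martingale terms contribute at most $C(\log T)^{n/2}\sqrt{(\ell+1)/m}$. The initial error equals $\tilde g-f_{\rho,\tau}+A(P/p)$, and the stepsizes sum to at least $\sqrt m$. It therefore contributes at most $C\|\tilde g-f_{\rho,\tau}\|+C\|P\|/\sqrt m$. Now use (17) and $\mathscr D(\tilde g)\le C\|\tilde g-f_{\rho,\tau}\|^2$. ∎

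### 3.5 The Least Squares Iteration

By Lemma 2, a fast rate requires an iterate that is far smaller than its coefficients. We show that (2) cannot produce so much cancellation.

For integers $j\ge1$ and $L\ge2$, let $\mathcal B_j$ be the span of the harmonics with degrees in $(j,J]$, where $J=Lj$. Its dimension is $N_j\asymp J^n$. Define the unit vectors

$$v_j(x)=N_j^{-1/2}\sum_{j<l\le J}Z_l(x,\cdot)\in\mathcal B_j.$$

**Lemma 7** *For a unit vector $m\in\mathcal B_j$, let $\theta\in[0,\pi/2]$ be the angle between $v_j(x)$ and $\mathbb Rm$, where $x$ is uniform. With constants independent of $j$ and $L$,*

$$\mathbb E\cos^2\theta=1/N_j,\qquad\mathbb P(\sin\theta\le s)\le Cs/N_j\ \ (s\le\tfrac12),\qquad\mathbb E(\sin\theta)^{-1/2}\le1+C/N_j.$$

*Proof* The first identity follows from $\langle m,v_j(x)\rangle=m(x)/\sqrt{N_j}$.

Positive definiteness on a great circle gives $\langle v_j(x),v_j(u)\rangle=\sum_{i\le J}\alpha_i\cos(i\,d(x,u))$, with $\alpha_i\ge0$ and $\sum\alpha_i=1$. Applying the Laplacian at $u=x$ gives

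$$\sum_i\alpha_ii^2=\frac1{nN_j}\sum_{j<l\le J}d_l\,l(l+n-1)\ge cJ^2.$$

Thus $v_j$ is $J$-Lipschitz, and

$$0<\langle v_j(x),v_j(u)\rangle\le1-cJ^2d(x,u)^2\qquad\text{when }d(x,u)\le1/J.$$

Take a maximal $1/(2J)$-separated subset of $\{\sin\theta\le1/2\}$. On the disjoint caps of radius $1/(4J)$ about its points, $\cos\theta\ge1/2$. By the first identity, there are at most $C$ such points.

Two points of $\{\sin\theta\le s\}$ satisfy $|\langle v_j(x),v_j(u)\rangle|\ge1-2s^2$. Within each cap of radius $1/(2J)$, this set therefore has diameter at most $Cs/J$. Its total measure is at most $C(s/J)^n\le Cs/N_j$.

For the last claim, integrate this bound, and use $(\sin\theta)^{-1/2}\le1+C\cos^2\theta$ where $\sin\theta\ge1/2$. ∎

Call $f$ *$j$-smooth* if $\|f-S_jf\|_\infty\le T^{-n-1}\|f\|_\infty$. The next lemma uses a negative power of the norm, as in proofs of transience for controlled random walks [13].

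**Lemma 8** *There is a constant $L\ge2$ with the following property. Let $j\le T$, let $f$ be $j$-smooth, and let $y=f^*(x)+\xi$ be as in Theorem 3(a), with $f^*\perp\mathcal B_j$. For every unit $m\in\mathcal B_j$ and every real $\eta$,*

$$\mathbb E\|m+\eta(f(x)-y)v_j(x)\|^{-1/2}\le1+C/T^2.$$

*Proof* Constants here do not depend on $L$. Put

$$R=\eta(f(x)-y),\qquad\alpha=\langle m,v_j(x)\rangle,\qquad R_0=|\eta|(\|f\|_\infty+2).$$

The quantity to be averaged is $W=(1+2R\alpha+R^2)^{-1/4}$. Smoothness gives $\|f\|_\infty\le Cj^{n/2}\|f\|$ and $\|f-S_jf\|\le C\|f\|/T$. Also $\mathbb E(f(x)-y)^2\ge c(1+\|f\|^2)$. Consequently

$$|R|\le R_0,\qquad\mathbb ER^2\ge cj^{-n}R_0^2,\qquad|\mathbb ER\alpha|\le C(\mathbb ER^2)^{1/2}/T.$$

Suppose first that $R_0$ is below a small absolute constant. Taylor's formula gives $W\le1-R\alpha/2-R^2/8+CR_0^2\alpha^2$. Hence

$$\mathbb EW\le1+C(\mathbb ER^2)^{1/2}/T-(1/8-CL^{-n})\,\mathbb ER^2\le1+C/T^2$$

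for large $L$.

Otherwise $\mathbb E\min(R^2,1)\ge\min(1,R_0^{-2})\mathbb ER^2\ge cj^{-n}$. The inequality $1+2R\alpha+R^2\ge\sin^2\theta\,(1+(R+\alpha)^2)$ gives

$$W\le(\sin\theta)^{-1/2}-c\min(R^2,1)+C\alpha^2.$$

By Lemma 7, $\mathbb EW\le1+C(Lj)^{-n}-cj^{-n}\le1$ for large $L$. ∎

Fix this $L$, and put

$$j_i=(4L)^i\lceil\log T\rceil,\qquad i_*=\lceil\sqrt{\log T}\rceil+1,\qquad j_*=j_{i_*}\le e^{C\sqrt{\log T}}.$$

**Lemma 9** *Let $y=f^*_{j_*}(x)+\xi$. For every predictable tuning of (2), with probability at least $1/2$,*

$$f_{T+1}=\sum_{t\le T}c_tK_{x_t}\quad\text{with}\quad\max_t|c_t|\le j_*^{\,j_*/2}\|f_{T+1}\|_\infty.$$

*Proof* Put $Q=T^{10}$ and $a_t=1-\eta_t\lambda_t$. Write $f_t=\int K_x\,d\nu_t(x)$. For $j\in\{j_0,\dots,j_{i_*-1}\}$, let $m_t=\int v_j\,d\nu_t$. The target is orthogonal to each of these spaces $\mathcal B_j$.

*Step 1: two likely events.* By Lemma 7, except with probability $CT^2/Q$, the angle between $v_j(x_t)$ and $\mathbb Rm_t$ has sine at least $1/Q$ for all $j$ and all $t$ with $m_t\ne0$.

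Let $\omega_t=\|m_{t+1}\|/\|a_tm_t\|$, with $\omega_t=1$ if the denominator vanishes. By predictability and Lemma 8, for $s<u$,

$$\mathbb E\prod_{s\le t<u}\big(\omega_t^{-1/2}\,\mathbf 1\{f_t\text{ is }j\text{-smooth}\}\big)\le2.$$

So, except with probability $CT^3Q^{-1/2}$, we have $\prod_{s\le t<u}\omega_t\ge1/Q$ for every $j$ and every interval of $j$-smooth iterates. We work on the intersection of these events, where the rest of the argument is deterministic.

Multiply $f_t$ and $m_t$ by $\prod_{s=t}^Ta_s$, keeping the notation. This leaves $f_{T+1}$ unchanged and turns the recursion into $f_{t+1}=f_t+c_tK_{x_t}$. With $w_t=\|m_t\|$, we obtain

$$w_{t+1}\ge\max(w_t,|c_t|)/Q,\qquad|w_{t+1}-w_t|\le|c_t|,\qquad w_t\le\|f_t\|_\infty/\mu_{Lj},\tag{18}$$

and

$$w_u\ge w_s/Q\quad\text{if }f_s,\dots,f_{u-1}\text{ are }j\text{-smooth}.\tag{19}$$

*Step 2: one deep cancellation contains many shallower ones.* Call $s<u$ a *$j$-pair* if $c_s\ne0$ and $|c_s|\ge j^{j/2}\|f_u\|_\infty$. Let $D(j)\ge1$ be the least value of $u-s$ over $j$-pairs, or $\infty$ if there is none. We claim that

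$$D(4Lj)\ge\lceil j/\log T\rceil\,D(j).\tag{20}$$

Let $s<u$ be a $4Lj$-pair. Put $I=2\lceil j/\log T\rceil$ and $b_i=|c_s|Q^{-3i}$ for $1\le i\le I+1$. Since $j\ge\log T$, both $T$ and $|c_s|/b_{I+1}$ are $e^{O(j)}$. By (3) and (18),

$$\|f_u\|_\infty\le|c_s|j^{-2Lj},\qquad w_{s+1}\ge b_1,\qquad w_u<b_{I+1}.$$

Let $t_i$ be the last time in $(s,u)$ at which $w_t\ge b_i$. Then (18) gives

$$b_i/Q\le w_{t_i+1}<b_i,\qquad t_i<t_{i+1},\qquad|c_t|\le Qb_i\ \ (t_i\le t<u).$$

For $i\le I$, the steps in the window $(t_i,t_{i+1}]$ take $w$ from at least $b_i/Q$ to below $b_i/Q^3$. By (18), the window contains a coefficient of modulus at least $b_i/(2QT)\ge b_{i+1}$. By (19), it also contains a time $t$ at which $f_t$ is not $j$-smooth. At that time, writing $f_t=f_u-\sum_{t\le t'<u}c_{t'}K_{x_{t'}}$, we find

$$\|f_t\|_\infty\le T^{n+1}\|f_t-S_jf_t\|_\infty\le T^{n+1}\big(Cj^{n/2}\|f_u\|_\infty+TQb_i\bar\mu_j\big)\le b_ij^{-j/2}.$$

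So the large coefficient in window $i-1$ and the small iterate in window $i$ form a $j$-pair. Taking $i=2,4,\dots,I$ gives $I/2$ such pairs on disjoint intervals. This proves (20).

Iterating (20) gives $D(j_*)\ge(4L)^{i_*(i_*-1)/2}>T$. Hence no $j_*$-pair exists, which proves the lemma. ∎

### 3.6 Bounding the Total Error

**Proof of Theorem 2** Take

$$j=\Big\lfloor\min\big\{T^{1/(2r+n)},\ c(T/\log T)^{1/(2n+1)}\big\}\Big\rfloor$$

with $c$ small, so that $j^{-r}\asymp\mathcal R_T$. Idle for $\lfloor T/3\rfloor$ steps and compute the polynomial $g$ of Lemma 1.

The iterate is now $0=g+L_KP_0$, where $P_0=-L_K^{-1}g\in\Pi_j$. By (3), $\|P_0\|\le C_n/\mu_j\le M^{M/4}$ for $M=5j$. Apply Lemma 5 with this $M$.

The resulting state has norm at most $CM^{n+2}\le T^2$. We may therefore apply Lemma 5 again, with degree $\lceil\log T\rceil$ and with $g+g_1$ in place of $g$. The two runs take at most $T/3$ steps. Except with probability $1/T$, they end at

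$$\tilde g+L_KP,\qquad\|\tilde g-g\|_\infty\le1/T,\qquad\|P\|\le C(\log T)^{n+2}.$$

Now run the phase of Sect. 3.4, and idle for any remaining steps.

Clipping increases neither $\mathscr E$ nor the distance to $f_{\rho,\tau}$, and it limits the contribution of the exceptional event to $C/T$. By Lemmas 1 and 6, the expected errors in (a) and (b) are at most

$$Cj^{-r}+(\log T)^C\big(j^{-2r}+T^{-1/2}\big)\le Cj^{-r}.$$

The last inequality holds because $j$ grows as a power of $T$ and $j^{-r}\ge T^{-r/(2r+n)}$. Finally, $\sum_t\eta_t\le TM^M\le j^{Cj}$. ∎

**Proof of Theorem 3** (a) Take $f^*=f^*_{j_*}$. Since $T\le j_*^{\,j_*/4}$, Lemma 2 applies on the event of Lemma 9. The expected error is thus at least $cj_*^{-r}\ge e^{-C\sqrt{\log T}}$.

(b) Here $|1-\eta_t\lambda_t|\le1$, so the absolute values of the coefficients of $f_{T+1}$ sum to at most $\sum_t\eta_t$. Apply Lemma 2 with $f^*=f_j^*$.

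(c) Use additive noise with a smooth density supported in $[-1,1]$, having finite Fisher information, $\tau$-quantile 0 and a positive value at 0. By Example 1, this model is regular.

Take $j\asymp T^{1/(2r+n)}$ and $\asymp j^n$ disjoint smooth bumps of width $1/j$ and height $aj^{-r}$. For small $a$, all their signed sums lie in $\mathcal W_r$. Changing one sign moves the law of one observation by at most $Ca^2j^{-2r-n}\le Ca^2/T$ in squared Hellinger distance. By Assouad's lemma [16, Theorem 2.12], any procedure then misidentifies a fixed fraction of the signs in expectation, for some choice of signs. This gives $L^1$ error, and hence $L^2$ error, at least $cj^{-r}$. ∎

**Proof of Theorem 1** Let $F$ be the distribution function of $\xi$, and take $\epsilon_*=1/2$. Then

$$\psi(x,v)=\tfrac12\big[F(v-\tfrac12)+F(v+\tfrac12)-1\big].$$

This function is bounded and is smooth for $|v|\le1/4$. It vanishes at 0, where its derivative is $(\zeta+1)2^{-\zeta-1}>0$. So $\rho$ is $(1/2,\kappa)$-regular, with $\kappa$ depending only on $\zeta$.

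For $r>(n+1)/2$ we have $\mathcal R_T\le CT^{-r/(2r+n)}$, and Theorem 2(b) gives the upper bound. The noise has mean zero and positive variance, so Theorem 3(a) gives the lower bound. ∎

## References

1. Abbe, E., Sandon, C.: On the universality of deep learning. In: Advances in Neural Information Processing Systems 33 (2020)
2. Bach, F.: Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. J. Mach. Learn. Res. **15**, 595–627 (2014)
3. Belkin, M.: Approximation beats concentration? An approximation view on inference with smooth radial kernels. In: Conference on Learning Theory (2018)
4. Dai, F., Xu, Y.: Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer (2013)
5. Dommel, P., Lakshmanan, R.: Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274 (2025)
6. Eberts, M., Steinwart, I.: Optimal regression rates for SVMs using Gaussian kernels. Electron. J. Stat. **7**, 1–42 (2013)
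7. Hu, T., Xiang, D.H., Zhou, D.X.: Online learning for quantile regression and support vector regression. J. Stat. Plan. Inference **142**, 3107–3122 (2012)
8. Jain, P., Nagaraj, D., Netrapalli, P.: Making the last iterate of SGD information theoretically optimal. In: Conference on Learning Theory (2019)
9. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
10. Lin, H., Reimherr, M.: Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870 (2025)
11. Minh, H.Q., Niyogi, P., Yao, Y.: Mercer's theorem, feature maps, and smoothing. In: Conference on Learning Theory (2006)
12. Nazarov, F.L.: Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. St. Petersburg Math. J. **5**, 663–717 (1994)
13. Peres, Y., Popov, S., Sousi, P.: On recurrence and transience of self-interacting random walks. Bull. Braz. Math. Soc. **44**, 841–867 (2013)
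14. Smale, S., Zhou, D.X.: Estimating the approximation error in learning theory. Anal. Appl. **1**, 17–41 (2003)
15. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**, 262–278 (2009)
16. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
17. Wang, B., Hu, T., Yin, H.: Quantile regression with Gaussian kernels. In: Fan, J., Pan, J. (eds.) Contemporary Experimental Design, Multivariate Analysis and Data Mining, Chap. 24. Springer (2020)
18. Zhan, H.: Online quantile regression for nonparametric additive models. arXiv:2604.08969 (2026)
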